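# Risk Concentration and Diversification: The Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk concentration of $n$ losses is the Value-at-Risk of their sum divided by the sum of their Values-at-Risk, viewed as a function of the confidence level. It is usually derived from an assumed tail model. We reverse this direction. For strictly positive iid losses, with no assumption on tails, moments or smoothness, the curves for two and for three risks determine the loss distribution up to scale. One curve suffices unless the tail is of dominated variation. If the two curves merely have finite limits at level one, then the limit for $n$ risks is $n^{\xi-1}$ for some $\xi\ge0$, and we find all distributions for which this happens. We also characterize the nonincreasing functions that are risk concentrations and describe all models sharing such a curve.

## 1. Introduction

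The capital relief that a bank or an insurer claims for aggregating its risks depends on the loss model it has chosen. Much is known about how a given model translates into a diversification benefit. In this paper we ask what a given diversification benefit implies about the model.

Throughout, $X_1,X_2,\ldots$ are independent and identically distributed (iid) losses whose distribution function $F$ satisfies $F(0)=0$. We call such an $F$ a *loss model*. It may have atoms and gaps, and it need not have any moments. With $\overline F=1-F$ and $\mathrm{VaR}_\alpha(X_1)=F^{\leftarrow}(\alpha)=\inf\{x:F(x)\ge\alpha\}$, the *risk concentration* of $n\ge2$ losses is

$$
C_n(\alpha)=\frac{\mathrm{VaR}_\alpha(X_1+\cdots+X_n)}{n\,\mathrm{VaR}_\alpha(X_1)},\qquad 0<\alpha<1,
$$

and $1-C_n(\alpha)$ is the *diversification benefit*. For a regularly varying tail, $\overline F\in RV_{-1/\xi}$ with $\xi>0$, it is well known that

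$$
C_n(\alpha)\to n^{\xi-1},\qquad \alpha\to1. \tag{1}
$$

Degen, Lambrigger and Segers (2010) observed that models with the same $\xi$ can have very different curves $C_n$, and they explained the difference by a second-order expansion. For extensions, see Lv et al. (2012), Mao and Hu (2013) and Das and Kratz (2020). First-order results are also available for Weibull-type tails (Malevergne and Sornette, 2004) and for dependent or heterogeneous risks (Embrechts et al., 2009; Chen, Cheung, Ling, Tang and Yam, 2026). All of these pass from the tail to the curve. Their findings raise the question of how much of the model the curve retains.

**Example 1.1.** Suppose that, as $\alpha\to1$, the diversification benefit tends to $1-1/\sqrt2\approx29\%$ for two risks and to $1-1/\sqrt3\approx42\%$ for three. This square-root rule holds for the Pareto tail $x^{-2}$ and also for the Weibull tail $e^{-x^2}$. Is there a third mechanism that produces it? And can two models agree in their benefits at every level without being rescalings of each other?

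To our knowledge, uniqueness results of this kind have so far been available only for constant curves. The identity $C_n\equiv n^{\xi-1}$ says that $X_1+\cdots+X_n$ has the law of $n^\xi X_1$. By classical results going back to Lévy, this identity for $n=2$ and $n=3$ characterizes strictly stable laws, whereas a single $n$ also admits semistable laws; see Feller (1971) and Alsmeyer and Rösler (2006). Moreover, $C_n\le1$ at all levels forces iid positive losses to be constant. This follows from results for general dependence by Imamura and Kato (2026), Mohammed (2025) and Chen, Lin and Wang (2026). On the asymptotic side, the closest converse theory concerns ratios of tail probabilities rather than of quantiles; see Foss and Korshunov (2007).

Our main result, Theorem 3.1, shows that *every* loss model is characterized up to scale by the pair $(C_2,C_3)$. Outside the class of dominatedly varying tails, a single curve is enough. Theorem 3.3 is the asymptotic counterpart: it lists all loss models for which $C_2$ and $C_3$ have finite limits. In particular, both questions in Example 1.1 have a negative answer. Theorem 3.4 settles existence and multiplicity for nonincreasing curves.

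The transform methods used for stable laws are not available once the curve is nonconstant. Instead we compare two models through the logarithm of their quantile ratio. Its tail averages turn out to be superharmonic for a Markov kernel on the confidence levels, and this leads to a minimum principle that needs no regularity.

Section 2 collects notation and two auxiliary results. Section 3 contains the main results and Section 4 applies them to familiar models. Proofs are in the Appendix.

## 2. Preliminaries

We write $X$ for a generic loss and put

$$
Q=F^{\leftarrow},\qquad Q_n=(F^{n*})^{\leftarrow},\qquad R_n=nC_n=Q_n/Q\ge1 .
$$

These functions are left-continuous. Objects belonging to a second loss model $\tilde F$ carry a tilde. The two models *agree up to scale* if $u=\log(\tilde Q/Q)$ is constant.

Two reparametrizations of the level are useful. For $t>0$ let $V(t)=Q(1-e^{-t})$ and $V_n(t)=Q_n(1-e^{-t})$. For $s\in\mathbb R$ let $\alpha_s=\exp(-e^{-s})$. For integrable $f$ on $(0,1)$, the tail average

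$$
\langle f\rangle_\alpha=\frac1{1-\alpha}\int_\alpha^1 f(\beta)\,d\beta
$$

is continuous in $\alpha\in[0,1)$. A change of variables gives, for $f\ge0$ and $s\ge0$,

$$
\frac13\int_s^\infty e^{s-\sigma}f(\alpha_\sigma)\,d\sigma\le\langle f\rangle_{\alpha_s}\le2\int_s^\infty e^{s-\sigma}f(\alpha_\sigma)\,d\sigma. \tag{2}
$$

We say that $g(s)\to c$ *in mean* if $\int_s^{s+1}|g(\sigma)-c|\,d\sigma\to0$ as $s\to\infty$. For regular variation we refer to Bingham et al. (1987).

### 2.1. Sums and maxima

Fix $n\ge2$ and put $h=\log n$. The maximum of $n$ losses has quantile function $Q(\alpha^{1/n})$, so

$$
Q(\alpha^{1/n})\le Q_n(\alpha)\le n\,Q(\alpha^{1/n}). \tag{3}
$$

Thus $\Delta(\alpha)=\log Q_n(\alpha)-\log Q(\alpha^{1/n})$ lies in $[0,h]$. Set $\ell(s)=\log Q(\alpha_s)$ and $r(s)=\log R_n(\alpha_s)$. Since $\alpha_s^{1/n}=\alpha_{s+h}$,

$$
r(s)=\ell(s+h)-\ell(s)+\Delta(\alpha_s). \tag{4}
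$$

This is an exact version of the split into a regular variation part and a subexponential part used by Degen et al. (2010).

### 2.2. Dominated variation

**Definition 2.1.** A loss model has a *dominatedly varying tail*, written $F\in\mathcal D$, if $\overline F>0$ and $\liminf_{x\to\infty}\overline F(2x)/\overline F(x)>0$.

The factor 2 may be replaced by any factor larger than 1, and $\mathcal D$ contains all regularly varying tails. If $F\in\mathcal D$, then $\overline F(4x)\ge e^{-L}\overline F(x)$ for some $L>0$ and all large $x$. Taking $x=V(t)/2$ gives

$$
V(t+L)\ge2V(t)\qquad\text{for large }t. \tag{5}
$$

**Proposition 2.2.** *For every loss model, every $t>0$ and $\alpha=1-e^{-t}$,*

$$
\langle\Delta\rangle_\alpha\le n^2\,\frac{V(2t/3)}{V(t)}+n^3e^{-t/3}. \tag{6}
$$

*If $F\in\mathcal D$, then $\int_s^\infty\Delta(\alpha_\sigma)\,d\sigma=O(e^{-\delta s})$ as $s\to\infty$, for some $\delta>0$.*

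**Proposition 2.3.** *If $\liminf_{\alpha\to1}R_n(\alpha)>1$, then either $F\in\mathcal D$ or $Ee^{\theta X}<\infty$ for all $\theta>0$.*

## 3. Main results

Integers $m,n\ge2$ are *multiplicatively independent* if $\log m/\log n$ is irrational, as is the case for 2 and 3.

**Theorem 3.1 (Uniqueness).** *Let $F$ and $\tilde F$ be loss models with $\tilde C_n=C_n$ on $(0,1)$ for some $n\ge2$. They agree up to scale under any one of the following conditions:*

*(i) $\tilde C_m=C_m$ on $(0,1)$ for some $m$ multiplicatively independent of $n$;*

*(ii) $F\notin\mathcal D$;*

*(iii) both tails are regularly varying with negative index.*

*Proof.* See Appendix. □

Nothing is assumed about the tails in (i), and nothing about the tail of $\tilde F$ in (ii). Like an integral transform, the pair of curves also has a continuity theorem.

**Addendum.** *Let $m,n$ be multiplicatively independent. Consider a sequence of loss models, each scaled so that $\int_{1/3}^{2/3}Q=1$, whose curves $C_m$ and $C_n$ converge almost everywhere (a.e.) to finite limits. Then the sequence converges weakly to a loss model whose curves equal these limits a.e.*

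Part (ii) of Theorem 3.1 rests on two comparison results.

**Proposition 3.2.** *Let $F$ and $\tilde F$ be loss models and $n\ge2$.*

*(a) If $\tilde C_n\le C_n$ on $(0,\alpha]$ for some $\alpha\in(0,1)$, then*

$$
\frac{\tilde Q(\alpha)}{\tilde Q(\beta)}\le nC_n(\alpha)\,\frac{Q(\alpha)}{Q(\beta)},\qquad 0<\beta\le\alpha .
$$

*(b) Suppose that $F\notin\mathcal D$ and $\liminf_{\alpha\to1}C_n(\alpha)>1/n$. If $\tilde C_n\le C_n$ on $(0,1)$, then the two models agree up to scale.*

Part (a) uses the curves only up to a fixed level. Part (b) says that the diversification benefit of such an $F$ cannot be raised at one level without being lowered at another. For constant losses it is the result on $C_n\le1$ quoted in Section 1.

We next give the converse to (1).

**Theorem 3.3 (Limits).** *Let $F$ be a loss model and let $m,n$ be multiplicatively independent. Then $C_m(\alpha)$ and $C_n(\alpha)$ have finite limits as $\alpha\to1$ if and only if one of the following holds:*

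*(i) $\overline F\in RV_{-1/\xi}$ for some $\xi>0$;*

*(ii) $V\in RV_{1-\xi}$ for some $\xi\in(0,1]$;*

*(iii) $V(t+1)/V(t)\to1$ as $t\to\infty$, and*

$$
\limsup_{t\to\infty}\ \sup_{0<s<t}\frac{V(s)+V(t-s)}{V(t)}\le1 .
$$

*In each case $C_k(\alpha)\to k^{\xi-1}$ for every $k\ge2$, with $\xi=0$ in case (iii).*

*Proof.* See Appendix. □

For $\xi<1$, case (ii) is equivalent to $-\log\overline F\in RV_{1/(1-\xi)}$. Hence the square-root rule of Example 1.1 holds if and only if $\overline F\in RV_{-2}$ or $-\log\overline F\in RV_2$. For limits above 1, regular variation of the tail is necessary as well as sufficient. The main new content is necessity: sufficiency of (i) is (1), and sufficiency of (ii) is a standard large-deviation calculation.

Finally we ask which curves occur, and how many models share one curve. We answer this for nonincreasing curves.

**Theorem 3.4 (Existence and multiplicity).** *Fix $n\ge2$, and let $C:(0,1)\to(0,\infty)$ be nonincreasing and left-continuous.*

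*(a) There is a loss model with $C_n=C$ if and only if there is a loss model with $\tilde C_n\le C$.*

*(b) If models with $C_n=C$ exist, then either they all lie outside $\mathcal D$ and agree up to scale, or they all lie in $\mathcal D$. In the second case $C(1-)=n^{\xi-1}$ for some $\xi>0$, and*

$$
g_F(s)=\lim_{j\to\infty}\Big\{\ell(s+jh)-\sum_{i=0}^{j-1}r(ih)\Big\} \tag{7}
$$

*defines a bijection from these models onto the nondecreasing functions $g:\mathbb R\to\mathbb R$ with $g(s+h)=g(s)+\xi h$, where functions equal a.e. are identified. The tail $\overline F$ is regularly varying if and only if $g_F$ is affine.*

*Proof.* See Appendix. □

**Remarks.**

i) Constant losses have $C_n\equiv1$. Hence every nonincreasing left-continuous function $C\ge1$ is a risk concentration.

ii) Rescaling the losses adds a constant to $g_F$. In the second case of (b) there is therefore, up to scale, exactly one regularly varying model. It is accompanied by an infinite-dimensional family of models with log-periodic modulations.

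iii) Multiplicative independence cannot be dropped from Theorems 3.1(i) and 3.3. If $m$ and $n$ are powers of one integer, there are positive semistable laws whose tails are not regularly varying and which have the same constant curves $C_m$, $C_n$ as a stable law.

## 4. Examples

For regularly varying tails, high quantiles can be recovered explicitly from the error in (1). No density or second-order condition is needed.

**Corollary 4.1.** *If $F$ is a loss model with $\overline F\in RV_{-1/\xi}$, $\xi>0$, then for each $n\ge2$ there is a constant $c>0$ such that*

$$
\mathrm{VaR}_\alpha(X)\sim c\,(1-\alpha)^{-\xi}\exp\Big\{\frac1{\log n}\int_{1/2}^\alpha\log\frac{C_n(\beta)}{n^{\xi-1}}\,\frac{d\beta}{1-\beta}\Big\},\qquad\alpha\to1 .
$$

In particular, such a tail is asymptotic to a multiple of $x^{-1/\xi}$ if and only if the integral has a finite limit.

**Example 4.2 (Lognormal, gamma, Weibull).** These models lie outside $\mathcal D$, as do all bounded losses. Each of them is therefore determined up to scale, among all loss models, by $C_2$ alone. For $\overline F(x)=\exp(-x^\tau)$ we have $V(t)=t^{1/\tau}$. If $\tau\le1$, this is case (iii) of Theorem 3.3. If $\tau>1$, it is case (ii) with $\xi=1-1/\tau$, and Proposition 3.2(b) applies as well.

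**Example 4.3 (Fréchet).** Let $Q(\alpha)=(-\log\alpha)^{-\xi}$ with $\xi>0$. We show that $C_n$ is nonincreasing, using an inequality familiar from reliability theory; cf. Block and Savits (1976).

Let $A\subset(0,1)^n$ be closed under decreasing the coordinates, let $0<\theta<1$, and put $A^\theta=\{(b_1^\theta,\ldots,b_n^\theta):\mathbf b\in A\}$. Then the volumes satisfy $|A^\theta|\ge|A|^\theta$. This is clear if $n=1$ or $|A|=0$. Otherwise let $a(y)$ be the volume of the section of $A$ at $b_1=y$. It is nonincreasing, so $I(y)=\int_0^ya\ge y\,a(y)$. By induction on $n$,

$$
|A^\theta|\ge\int_0^1a(y)^\theta\,\theta y^{\theta-1}\,dy\ge\int_0^1\theta I(y)^{\theta-1}a(y)\,dy=|A|^\theta .
$$

Take $A=\{\mathbf b:\sum_iQ(b_i)\le Q_n(\alpha)\}$. Since $Q(b^\theta)=\theta^{-\xi}Q(b)$, we obtain $Q_n(\alpha^\theta)\le\theta^{-\xi}Q_n(\alpha)$, that is, $C_n(\alpha^\theta)\le C_n(\alpha)$.

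Theorem 3.4(b) now shows that a single curve can fail to identify the model for every $\xi>0$, including the finite mean range. The choice $g(s)=\xi h\lceil s/h\rceil$ gives a model with exactly the Fréchet curve $C_n$, although

$$
\limsup_{\alpha\to1}\frac{\tilde Q(\alpha)}{Q(\alpha)}=n^\xi\,\liminf_{\alpha\to1}\frac{\tilde Q(\alpha)}{Q(\alpha)}\in(0,\infty).
$$

Here "$\ge$" follows from (7) and "$\le$" from Proposition 3.2(a). The factor $nC_n(\alpha)$ in that proposition is thus asymptotically attained.

## Appendix

Let $U_0,U_1,\ldots,U_n$ be independent and uniform on $(0,1)$. For $1\le i\le n$ put $X_i=Q(U_i)$ and $p_i=X_i/S$, where $S=X_1+\cdots+X_n$. With $G=F^{n*}$, the distributional transform

$$
W=G(S-)+U_0\,\{G(S)-G(S-)\}
$$

is uniform on $(0,1)$ and satisfies $S=Q_n(W)$ almost surely; see Rüschendorf (2009). For fixed $U_0$, it is symmetric and nondecreasing in $U_1,\ldots,U_n$. We write $E_\alpha$ for expectation given $\{W>\alpha\}$.

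**Lemma A.1.** *Let $0\le\alpha<1$.*

*(a) Let $T>0$ be a random variable with quantile function $Q_T$. If $\log(T/S)$ and $\log(Q_T/Q_n)$ are integrable, then $\langle\log(Q_T/Q_n)\rangle_\alpha\ge E_\alpha\log(T/S)$.*

*(b) There is a probability measure $P_\alpha$ on $[0,1)$ such that, for all integrable $f$,*

$$
E_\alpha\sum_{i=1}^np_if(U_i)=\int\langle f\rangle_\gamma\,P_\alpha(d\gamma).
$$

*Proof.* (a) Let $\phi_k$ be the logarithm truncated to $[-k,k]$. Since $\{W>\alpha\}$ has probability $1-\alpha$, we have $E_\alpha\phi_k(T)\le\langle\phi_k(Q_T)\rangle_\alpha$. This is the usual variational property of Expected Shortfall. For $S$ in place of $T$ there is equality. Subtract and let $k\to\infty$. Dominated convergence applies because $|\phi_k(x)-\phi_k(y)|\le|\log(x/y)|$.

(b) By symmetry, the left side equals $\int_0^1f\psi$, where

$$
\psi(\beta)=\frac n{1-\alpha}E\big[p_1\mathbf 1_{\{W>\alpha\}}\mid U_1=\beta\big].
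$$

Both $p_1$ and the indicator are nondecreasing in $U_1$, so $\psi$ is a bounded nondecreasing probability density. Hence $\psi(\beta)=\nu([0,\beta])$ a.e. for a finite measure $\nu$ on $[0,1)$. By Fubini's theorem, $P_\alpha(d\gamma)=(1-\gamma)\nu(d\gamma)$ gives the identity. Taking $f=1$ shows that its mass is one. □

**Proof of Proposition 2.2.** Let $M\ge M'$ be the two largest of $X_1,\ldots,X_n$. Lemma A.1(a) with $T=M$ gives $\langle\Delta\rangle_\alpha\le E_\alpha\log(S/M)$, and

$$
\log(S/M)\le\min\{nM'/M,\ h\}.
$$

On $\{W>\alpha\}$ we have $M\ge Q_n(\alpha)/n\ge V(t)/n$. The event $\{M'>V(2t/3)\}$ has probability at most $n^2e^{-4t/3}$, hence conditional probability at most $n^2e^{-t/3}$. This proves (6). If $F\in\mathcal D$, the right side of (6) decays exponentially in $t$ by (5). By (2), $\int_s^{s+1}\Delta(\alpha_\sigma)\,d\sigma$ then decays exponentially in $s$, and summation finishes the proof. □

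**Proof of Proposition 2.3.** We may assume that $X$ is unbounded. There are $c>1$ and $x_0>0$ with

$$
Q\le\max(x_0,\,Q_n/c)\quad\text{on }(0,1). \tag{8}
$$

In particular, $\overline F(x)\le P(S>cx)$ for $x\ge x_0$.

*Step 1: either $F\in\mathcal D$ or all moments are finite.* Choose $b\in(1,c)$ and an integer $k\ge1$ with $(n-1)b^{-k}\le c-b$. If $S>cx$, then one summand exceeds $bx$ or two exceed $b^{-k}x$. So $y_j=\overline F(b^j)$ satisfies

$$
y_j\le n\,y_{j+1}+n^2y_{j-k}^2,\qquad j\ge j_0 .
$$

Enlarge $j_0$ so that $2n^2y_{j_0}\le(2n)^{-k}$. Call $j\ge j_0$ *good* if $2n^2y_{j-k}^2\le y_j$. For good $j$ we have $y_{j+1}\ge y_j/(2n)$. If $j-k,\ldots,j-1$ are good, then

$$
y_j\ge(2n)^{-k}y_{j-k}\ge2n^2y_{j-k}^2,
$$

so $j$ is good too. Thus one block of $k$ consecutive good indices makes all later indices good, and then $F\in\mathcal D$.

If there is no such block, then for each $j\ge j_0$ some $i\in[j+k,j+2k)$ is not good. It follows that $y_{j+2k}\le y_i\le2n^2y_{i-k}^2\le2n^2y_j^2$. Since $2n^2y_{j_0}<1$, the sequence $y_j$ decays doubly exponentially, and all moments are finite.

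*Step 2: finite moments give finite exponential moments.* Put $\mu_d=EX^d/d!$. By (8) and the multinomial theorem,

$$
\mu_d\le x_0^d+c^{-d}\sum_{d_1+\cdots+d_n=d}\mu_{d_1}\cdots\mu_{d_n}.
$$

Choose $d_0\ge1$ such that $c^{-d}(d+1)^n\le1/4$ for $d\ge d_0$, and $K\ge2x_0$ such that $\mu_d\le K^d$ for $d<d_0$. Let $d\ge d_0$, and suppose that this bound holds for all smaller indices. The sum has at most $(d+1)^n$ terms, each of which equals $\mu_d$ or is at most $K^d$. Therefore $\mu_d\le K^d/2+\mu_d/4+K^d/4$, and so $\mu_d\le K^d$.

Hence $\varphi(\theta)=Ee^{\theta X}$ is finite for $\theta<1/K$. By (8), $\varphi(\theta)\le e^{\theta x_0}+\varphi(\theta/c)^n$ for $\theta>0$, so $\varphi$ is finite everywhere. □

The next lemma is the minimum principle. Recall that $u=\log(\tilde Q/Q)$.

**Lemma A.2.** *Suppose that $\tilde C_n\le C_n$ on $(0,1)$.*

*(a) The negative part of $u$ is integrable on $(0,1/2)$.*

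*(b) If $u$ is integrable, then*

$$
\langle u\rangle_\alpha\ge\int\langle u\rangle_\gamma\,P_\alpha(d\gamma),\qquad0\le\alpha<1. \tag{9}
$$

*If moreover $\langle u\rangle_\alpha$ attains its infimum over $[0,1)$, then $u$ is constant.*

*(c) If $\tilde C_n=C_n$ and $u(\alpha_s)\to c\in\mathbb R$ in mean, then $u\equiv c$.*

*Proof.* (a) By (4), $u(\alpha_{s+h})-u(\alpha_s)\le h$. As $u$ is locally bounded, $u(\alpha_s)\ge s-O(1)$ for $s\le0$. Now use $\int|s|\,d\alpha_s<\infty$.

(b) Let $T=\sum_{i=1}^n\tilde Q(U_i)$. By Jensen's inequality,

$$
\log(T/S)=\log\sum_ip_ie^{u(U_i)}=\sum_ip_iu(U_i)+J,
$$

where $J\ge0$, and $J=0$ only if $u(U_1)=\cdots=u(U_n)$. We have $|\log(T/S)|\le\max_i|u(U_i)|$, and by (3) the function $\log(\tilde Q_n/Q_n)(\beta)$ differs from $u(\beta^{1/n})$ by at most $h$. Both logarithms are therefore integrable. The hypothesis means that $u\ge\log(\tilde Q_n/Q_n)$, so Lemma A.1 gives

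$$
\langle u\rangle_\alpha\ge\int\langle u\rangle_\gamma\,P_\alpha(d\gamma)+E_\alpha J .
$$

This proves (9).

If the infimum is attained, let $\alpha$ be the smallest minimizer. Then $E_\alpha J=0$, so $u(b_1)=\cdots=u(b_n)$ for a.e. $\mathbf b$ in

$$
A=\{\mathbf b\in(0,1)^n:\ P(W>\alpha\mid U_1=b_1,\ldots,U_n=b_n)>0\}.
$$

This set has volume at least $1-\alpha$. If $\mathbf b\in A$, then $\prod_i(b_i,1)\subset A$ by monotonicity of $W$. Fubini's theorem and left-continuity then show that $u$ is constant on each $(b_i,1)$.

If $\alpha>0$, then $|A|>(1-\alpha)^n$, so some $\mathbf b\in A$ has a coordinate $b_i<\alpha$. This gives $\langle u\rangle_{b_i}=\langle u\rangle_\alpha$, contrary to the choice of $\alpha$. Hence $\alpha=0$, the set $A$ has full volume, and $u$ is constant.

(c) Now $|u(\alpha_{s+h})-u(\alpha_s)|\le h$, so $|u(\alpha_s)|\le|s|+O(1)$ and $u$ is integrable. By (2), $\langle u\rangle_\alpha\to c$ as $\alpha\to1$. Thus $\langle u\rangle_\alpha$ attains its infimum or its supremum in $[0,1)$. Apply (b), interchanging the two models in the second case. □

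**Proof of Proposition 3.2.** (a) Rescale $\tilde F$ so that $\tilde Q(\alpha)=Q_n(\alpha)$. We must show that $\tilde Q\ge Q$ on $(0,\alpha]$. Define the quantile function

$$
Q^*=\min(\tilde Q,Q)\ \text{ on }(0,\alpha],\qquad Q^*=Q\ \text{ on }(\alpha,1).
$$

Clearly $Q_n^*\le Q_n$. We claim that also $Q_n^*(\beta)\le y:=\tilde Q_n(\beta)$ for $\beta\le\alpha$. If $y\ge\tilde Q(\alpha)$, then $y\ge Q_n(\alpha)\ge Q_n^*(\beta)$. If $y<\tilde Q(\alpha)$, consider the event $\{\sum_i\tilde Q(U_i)\le y\}$, which has probability at least $\beta$. On it, $U_1,\ldots,U_n$ are all below $\alpha$, so $\sum_iQ^*(U_i)\le y$. This proves the claim.

Consequently $Q_n^*\le R_nQ^*$ on all of $(0,1)$, and Lemma A.2 applies to $u^*=\log(Q^*/Q)$. This function is nonpositive and vanishes on $(\alpha,1)$. It is integrable by Lemma A.2(a), and its tail average attains its infimum in $[0,\alpha]$. Hence $u^*\equiv0$, as required.

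(b) For each $\lambda>0$, the model with quantile function $\min(\tilde Q,\lambda Q)$ also has risk concentration at most $C_n$. If $\min(u,\log\lambda)$ is constant for every $\lambda$, then so is $u$. We may therefore assume that $u$ is bounded above, and by rescaling that $Q(1/2)=1$.

Put $\tau(\beta)=-\log(1-\beta)$. Proposition 2.3 and Markov's inequality give $Q=O(\tau)$ near 1. Also $u\ge\log\tilde Q(1/2)-\log Q$ on $[1/2,1)$. Together with Lemma A.2(a), this shows that $u$ is integrable.

We construct a Lyapunov function, as in Foster's criterion for Markov chains. Choose $c>1$ with $R_n\ge c$ near 1, and set

$$
K=2n^2/\log c,\qquad f=\tau-K\log^+Q .
$$

We claim that there is $a<1$ such that

$$
\int\langle f\rangle_\gamma\,P_\alpha(d\gamma)\le\langle f\rangle_\alpha-1,\qquad a\le\alpha<1. \tag{10}
$$

Let $t=\tau(\alpha)$ and $q=1-\max_ip_i$, and let $\tau'\ge\tau''$ be the two largest of $\tau(U_1),\ldots,\tau(U_n)$. The largest $U_i$ carries the largest weight, so

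$$
\sum_ip_i\tau(U_i)\le(1-q)\tau'+q\tau''\le t-\frac{qt}2+(\tau'-t)^++(\tau''-t/2)^+ .
$$

The last two terms have expectations at most $ne^{-t}$ and $n^2e^{-t}/4$. Since $P(W>\alpha)=e^{-t}$,

$$
E_\alpha\sum_ip_i\tau(U_i)\le t+n^2-\frac t2E_\alpha q . \tag{11}
$$

The entropy $H=-\sum_ip_i\log p_i$ is bounded and tends to 0 with $q$. Hence $H\le\frac12\log c+Bq$ for some constant $B$. Furthermore $\sum_ip_i\log^+X_i\ge\log S-H$ and $E_\alpha\log S=\langle\log Q_n\rangle_\alpha$. For $\alpha$ near 1 it follows that

$$
E_\alpha\sum_ip_i\log^+X_i\ge\langle\log^+Q\rangle_\alpha+\tfrac12\log c-B\,E_\alpha q . \tag{12}
$$

As $\langle\tau\rangle_\alpha=t+1$, Lemma A.1(b), (11) and (12) bound the left side of (10) by

$$
\langle f\rangle_\alpha-1+(KB-t/2)E_\alpha q .
$$

This proves (10).

For $\delta>0$ we have $\langle u+\delta f\rangle_\alpha\ge\delta t-O(\log t)\to\infty$ as $\alpha\to1$, so this function has a minimizer in $[0,1)$. By (9) and (10), at each $\alpha\ge a$ its $P_\alpha$-average is strictly smaller than its value. The minimizer therefore lies in $[0,a]$. As $\delta\to0$, any limit point of these minimizers minimizes $\langle u\rangle_\alpha$ over $[0,1)$. By Lemma A.2(b), $u$ is constant. □

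**Proof of Theorem 3.1.** Suppose that $u$ is not constant. Proposition 3.2(a), applied in both directions, gives

$$
|u(\beta)-u(\alpha)|\le\log R_n(\alpha),\qquad0<\beta\le\alpha<1 .
$$

Hence $\liminf_{\alpha\to1}R_n(\alpha)>1$. By Proposition 3.2(b), again in both directions, $F$ and $\tilde F$ belong to $\mathcal D$. This settles (ii).

Put $v(s)=u(\alpha_s)$. By (4),

$$
v(s+h)-v(s)=\Delta(\alpha_s)-\tilde\Delta(\alpha_s),
$$

which is integrable on $(0,\infty)$ by Proposition 2.2. As $j\to\infty$, the translates $v(\cdot+jh)$ therefore converge in $L^1_{\mathrm{loc}}$ to an $h$-periodic function $\pi$.

Under (i), the same argument with $h'=\log m$ shows that $v(\cdot+h')-v$ is integrable on $(0,\infty)$. So $\pi$ also has period $h'$. Since $h'/h$ is irrational, all Fourier coefficients of $\pi$ other than the zeroth vanish.

Under (iii), the two indices coincide by (1). Then $v(s+x)-v(s)\to0$ for every $x$, so $\pi$ is invariant under all translations.

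In both cases $\pi$ is a.e. constant, so $v$ converges in mean. By Lemma A.2(c), $u$ is constant, a contradiction. □

**Proof of the Addendum.** Choose $\alpha$ such that the curves $C_n$ converge to finite limits at all the levels $\alpha^{n^j}$, $j\in\mathbb Z$. By (3), $Q(\beta^{1/n})\le R_n(\beta)Q(\beta)$. With the normalization, this bounds the quantile functions above and away from zero on compact subsets of $(0,1)$, uniformly along the sequence.

By Helly's theorem, every subsequence has a further subsequence converging weakly to a normalized loss model. Convolution is weakly continuous, so this model has the limiting curves a.e. Any two such models have the same curves everywhere, by left-continuity, and coincide by Theorem 3.1(i). □

For Theorem 3.3 we need a variant of a standard criterion for regular variation of monotone functions; cf. Bingham et al. (1987), Section 1.10.

**Lemma A.3.** *Let $g$ be nondecreasing and let $h,h'>0$ have irrational ratio. Suppose that $g(s+h)-g(s)$ is bounded for large $s$, and that $g(s+h)-g(s)\to a$ and $g(s+h')-g(s)\to a'$ in mean. Then $a/h=a'/h'=:\xi$, and $g(s+x)-g(s)\to\xi x$ for every $x$.*

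*Proof.* By Helly's theorem, every sequence $s_j\to\infty$ has a subsequence along which $g(s_j+\cdot)-g(s_j)$ converges pointwise and locally boundedly to a nondecreasing $g^*$ with $g^*(0)=0$. For a.e. $x$ we have $g^*(x+h)=g^*(x)+a$ and $g^*(x+h')=g^*(x)+a'$. Comparing growth rates gives $a/h=a'/h'$. The function $g^*(x)-\xi x$ has two incommensurable periods and so is a.e. constant. Monotonicity and $g^*(0)=0$ give $g^*(x)=\xi x$ everywhere. □

**Proof of Theorem 3.3.** *Step 1: the case $\xi=0$.* If $R_n\to1$ for one $n$, then $R_2\to1$, because $1\le R_2\le R_n$. If $R_2\to1$, then $X$ is unbounded, and for every $\varepsilon>0$ there is $c$ with $Q_2\le(1+\varepsilon)Q+c$. It follows that $Q_{2k}\le(1+\varepsilon)Q_k+kc$, and hence that $R_k\to1$ for all $k$. We show that $R_2\to1$ is equivalent to (iii).

By (3), $V(t+\frac12)\le V_2(t)$ for large $t$. Also $P\{X_1+X_2\ge V(s)+V(t-s)\}\ge e^{-t}$, so $V(s)+V(t-s)\le V_2(t+1)$. Thus $R_2\to1$ implies (iii).

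Conversely, assume (iii). Let $\varepsilon=1/N$ with $N\in\mathbb N$, let $t$ be large and put $x=V(t)$. If $a,b\ge0$ and $a+b=(1+\varepsilon)x$, then $\overline F(a)\overline F(b)\le e^{-t}$. Otherwise some $s\in(0,t)$ would satisfy $V(s)>a$ and $V(t-s)>b$, contrary to (iii). Splitting according to the value of $X_1$ gives

$$
P\{X_1+X_2>(1+2\varepsilon)x\}\le\overline F(x)+\sum_{j=0}^{N-1}\overline F(j\varepsilon x)\,\overline F\big((1+\varepsilon-j\varepsilon)x\big)\le(N+1)e^{-t}.
$$

So $V_2(t-\log(N+1))\le(1+2\varepsilon)V(t)$. Since $V(t+1)\sim V(t)$, this yields $R_2\to1$.

*Step 2: sufficiency of (i) and (ii).* Case (i) is (1). In case (ii), write $X_i=V(\tau_i)$ with iid standard exponential $\tau_i$, and fix $\varepsilon\in(0,1)$. The event that $\tau_1,\ldots,\tau_k$ all exceed $(1-\varepsilon)t/k$ has probability larger than $e^{-t}$. Hence $V_k(t)\ge kV((1-\varepsilon)t/k)$.

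For large $t$, we have $\sum_{i\le k}\tau_i\le(1+\varepsilon)t$ with probability at least $1-e^{-t}$. On that event, the Uniform Convergence Theorem and concavity of $y^{1-\xi}$ give

$$
\sum_{i\le k}X_i\le\sum_{i\le k}V\big(\max(\tau_i,\varepsilon t)\big)\le(1+o(1))\,k^\xi\{1+(k+1)\varepsilon\}^{1-\xi}\,V(t).
$$

Letting $\varepsilon\to0$ in the two bounds shows that $R_k\to k^\xi$.

*Step 3: necessity, heavy tails.* Suppose that $R_m\to c_m$ and $R_n\to c_n$, both finite. By Step 1 we may assume that $c_m,c_n>1$, so Proposition 2.3 applies.

If $F\in\mathcal D$, then (4) and Proposition 2.2 show that $\ell(s+\log n)-\ell(s)$ is bounded for large $s$ and tends to $\log c_n$ in mean. The same holds for $m$. By Lemma A.3, $\ell(s+x)-\ell(s)\to\xi x$ with $\xi>0$. This says that $y\mapsto Q(1-1/y)$ belongs to $RV_\xi$, which is (i).

*Step 4: necessity, light tails.* Otherwise $\Lambda(\theta)=\log Ee^{\theta X}$ is finite for all $\theta$. Bounded losses satisfy (ii) with $\xi=1$, so let $X$ be unbounded. For $0<c'<c_n<c''$ there is $x_0$ with $c'Q-x_0\le Q_n\le c''Q+x_0$. Therefore

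$$
\Lambda(c'\theta)-x_0\theta\le n\Lambda(\theta)\le\Lambda(c''\theta)+x_0\theta,\qquad\theta>0 .
$$

We have $\Lambda(\theta)/\theta\to\infty$, and $\Lambda(\lambda\theta)\ge\lambda\Lambda(\theta)$ for $\lambda\ge1$ by convexity. For large $\theta$, the linear terms can thus be absorbed by an arbitrarily small change of $c'$ and $c''$. It follows that $\theta_t=\Lambda^{-1}(t)$ satisfies $\theta_{nt}/\theta_t\to c_n$, and likewise $\theta_{mt}/\theta_t\to c_m$. Lemma A.3, applied to $g(s)=\log\Lambda^{-1}(e^s)$, gives $\Lambda^{-1}\in RV_\xi$ with $\xi>0$. Hence $\Lambda\in RV_{1/\xi}$, and $\xi\le1$ by convexity.

For $\xi<1$, the remaining step is the Tauberian theorem of Kasahara (1978). We give the usual tilting argument, which also covers $\xi=1$. Put $Z_t=\theta_tX/t$ and $\phi(\lambda)=\lambda^{1/\xi}$, so that $Ee^{t\lambda Z_t}=e^{t(\phi(\lambda)+o(1))}$ for $\lambda>0$. For fixed $s>0$, Chernoff's bound yields

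$$
\limsup_{t\to\infty}\frac{\theta_tV(st)}t\le z(s):=\inf_{\lambda>0}\frac{s+\phi(\lambda)}\lambda=z(1)\,s^{1-\xi},
$$

where $z(1)\ge1$. Under the law with density proportional to $e^{t\lambda Z_t}$, Chernoff's bound and differentiability of $\phi$ show that $Z_t\to\phi'(\lambda)$ in probability. Undoing the tilt gives, for $\varepsilon>0$,

$$
P\{Z_t>\phi'(\lambda)-\varepsilon\}\ge\exp\{-t(\lambda\phi'(\lambda)-\phi(\lambda)+\lambda\varepsilon+o(1))\}.
$$

So $\liminf_t\theta_tV(st)/t\ge\phi'(\lambda)$ whenever $\lambda\phi'(\lambda)-\phi(\lambda)<s$. The supremum of these values $\phi'(\lambda)$ is $z(s)$. Indeed, for $\xi=1$ both equal 1, and for $\xi<1$ the minimizer defining $z(s)$ satisfies $\lambda\phi'(\lambda)-\phi(\lambda)=s$ and $\phi'(\lambda)=z(s)$. Thus $V(st)\sim z(s)\,t/\theta_t$, and $V\in RV_{1-\xi}$. □

**Proof of Theorem 3.4.** Put $R=nC$, and define $\Phi Q=Q_n/R$ for nonnegative quantile functions $Q$. Since $R$ is nonincreasing and left-continuous, $\Phi Q$ is again a quantile function. The map $\Phi$ preserves order, is positively homogeneous, and commutes with increasing finite limits. The models we seek are its positive fixed points.

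(a) Necessity is trivial. For sufficiency we adapt the exhaustion method used to construct positive harmonic functions; cf. Pinsky (1995). By assumption $\Phi\tilde Q\le\tilde Q$ and $R\ge1$. For $a\in(0,1)$ define

$$
\Psi Q=\min(\Phi Q,1)\ \text{ on }(0,a],\qquad\Psi Q=1\ \text{ on }(a,1).
$$

The iterates of $\Psi$ started at $\mathbf 1_{(a,1)}$ increase to a fixed point $Q^a$ of $\Psi$. By induction they stay below $\min\{1,\tilde Q/\tilde Q(a)\}$. From (3) and $R\ge1$ we get

$$
Q^a(\alpha^{1/n})\le R(\alpha)\,Q^a(\alpha),\qquad0<\alpha<1. \tag{13}
$$

In particular $Q^a$ is positive.

For each fixed $\alpha$, we have $\Phi Q^a(\alpha)=Q^a(\alpha)$ when $a$ is close enough to 1. If $\tilde Q$ is unbounded, this holds because eventually $Q^a(\alpha)<1$. If $\tilde Q$ is bounded, then $\tilde C_n(1-)=1$, so $R\ge n$ and $\Phi Q^a\le1$, which gives the same conclusion.

By (13), the functions $Q^a/Q^a(1/2)$ are bounded above and away from zero on compact sets, uniformly in $a$. Helly's theorem and weak continuity of convolution give a positive limiting quantile function, along some sequence $a\to1$, with $\Phi Q=Q$ a.e. By left-continuity this holds everywhere.

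(b) The alternative follows from Theorem 3.1(ii). Let $F\in\mathcal D$ have curve $C$. The function $r$ is nonincreasing, with a limit that we write as $\xi h$. By (4), $\ell(s+h)-\ell(s)\le r(s)$, and by (5), $\ell$ grows at least linearly. Hence $\xi>0$.

By monotonicity and telescoping, the series

$$
\kappa(s)=\sum_{i\ge0}\{r(ih)-r(s+ih)\}
$$

converges locally uniformly. Its sum is nondecreasing and left-continuous, and $\kappa(s+h)-\kappa(s)=r(s)-\xi h$. Iterating (4) shows that the limit (7) exists in $[-\infty,\infty)$ and equals

$$
g_F(s)=\ell(s)-\kappa(s)-\sum_{i\ge0}\Delta(\alpha_{s+ih}).
$$

By (7), $g_F$ is nondecreasing and $g_F(s+h)=g_F(s)+\xi h$. By Proposition 2.2 it is finite a.e., hence everywhere, and

$$
0\le\ell-\kappa-g_F\to0\quad\text{in mean}. \tag{14}
$$

*Injectivity.* If $g_F=g_{\tilde F}$ a.e., then $u(\alpha_s)\to0$ in mean by (14). Lemma A.2(c) gives $F=\tilde F$.

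*Surjectivity.* Take the left-continuous version of $g$. Define $Q^{(0)}$ by $\ell^{(0)}=g+\kappa$, and put $Q^{(j+1)}=\Phi Q^{(j)}$. Then $\ell^{(0)}(s+h)-\ell^{(0)}(s)=r(s)$, so $d_j=\ell^{(j)}-\ell^{(0)}$ satisfies

$$
d_{j+1}(s)=d_j(s+h)+\Delta^{(j)}(\alpha_s),\qquad d_0=0. \tag{15}
$$

In particular $Q^{(1)}\ge Q^{(0)}$, and the iterates increase. The function $g-g_F$ is periodic and bounded, so (14) gives $\ell^{(0)}\le\ell+c$ for some constant $c$. Since $e^cQ$ is a fixed point of $\Phi$,

$$
\ell^{(0)}\le\ell^{(j)}\le\ell+c\qquad\text{for all }j .
$$

The iterates therefore converge to the quantile function of a loss model $\tilde F$ with curve $C$.

The increments of $\ell^{(0)}$ over a step $h$ equal $r(s)$, and those of $\ell$ are at most $r(s)$. Both bounds in the last display are thus $\xi s+o(s)$. By (6) and (2), there are $K,\delta>0$, independent of $j$, such that

$$
\int_s^{s+h}\Delta^{(j)}(\alpha_\sigma)\,d\sigma\le Ke^{-\delta s},\qquad s\ge0 .
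$$

Iterating (15) gives $\int_s^{s+h}d_j\le Ke^{-\delta s}/(1-e^{-\delta h})$. By monotone convergence, $\tilde\ell-\kappa-g\to0$ in mean. Comparing with (14) for $\tilde F$, we see that the periodic function $g-g_{\tilde F}$ vanishes a.e.

*Regular variation.* By (7), $\ell(s+jh)-\ell(jh)\to g_F(s)-g_F(0)$. If $\overline F$ is regularly varying, this limit is linear in $s$. Conversely, if $g_F$ is affine, then the convergence is locally uniform by monotonicity. This gives $\ell(s+x)-\ell(s)\to\xi x$, that is, $\overline F\in RV_{-1/\xi}$. □

**Proof of Corollary 4.1.** Integrate (4) over $[0,s]$. By Proposition 2.2 and the Uniform Convergence Theorem, there are constants $c_1,c_2$ such that

$$
\int_0^sr(\sigma)\,d\sigma=\int_s^{s+h}\ell(\sigma)\,d\sigma+c_1+o(1)=h\,\ell(s)+c_2+o(1).
$$

Hence $\ell(s)-\xi s-h^{-1}\int_0^s(r-\xi h)$ converges. Now substitute $\beta=\alpha_\sigma$. We have $r(\sigma)-\xi h=\log\{C_n(\beta)/n^{\xi-1}\}$, which is bounded for $\sigma\ge0$. The result follows from $d\sigma/d\beta=(1-\beta)^{-1}+O(1)$ and $e^{-s}\sim1-\alpha_s$. □
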